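# Learning with excitatory and inhibitory synapses on a fixed data set with weak partial correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theories of sign-constrained synapses average over an ensemble of inputs. I prove such a theory for a single, fixed set of inputs. A linear neuron minimizes a ridge-regularized squared error, and its presynaptic cells are excitatory independently, with probabilities bounded away from 0 and 1. I give a closed system of $3N$ equations that always has a solution. For large $N$ it yields the mean loss and the distribution of almost every weight, provided moment bounds hold and two matrices computed from the solution contain no extensive set of strongly coupled pairs. No symmetry of the inputs, bound on their largest principal components, or independence of inputs and output is assumed. When the two cell types are equally likely, the mean loss is that of an explicit ridge regression, with a non-asymptotic error bound for every data set. For homogeneous populations with weak partial correlations, a dominant common mode and white-noise output, the capacity at 80% excitation is about 0.375 instead of 0.5.

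## Introduction

Learning changes the strength of a synapse, but by Dale's law its sign is set by the type of the presynaptic cell. Theories of optimal learning under this constraint predict storage capacities, weight distributions and a large fraction of silent synapses, and these predictions have been compared with cerebellar and cortical data [2–5]. They are derived for random inputs, usually independent across neurons.

Ingrosso [1] extended the theory of the analog perceptron to temporally correlated and rotationally invariant inputs. With a learned bias, the replica method gave capacity $1/2$ and half of the synapses silent, for any excitatory fraction. It also gave a formula for the loss in terms of principal components, in which the sign constraints act as an implicit regularizer. Once means are removed, however, these ensembles are unchanged when one input is negated. This symmetry makes the excitatory fraction irrelevant [6], and correlated populations need not have it. Ref. [1] ends by asking for a theory with neural cross-correlations and with outputs that depend on the inputs.

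Equations for one given matrix are the aim of the adaptive TAP method [7], which has been used heuristically to average over resamplings of fixed data [8, 9]. Rigorous results for convex regression cover independent Gaussian patterns [10] and rotationally invariant designs [11]. The closest to the present work is the universality theorem of Dudeja, Sen and Lu [12] (see also [13]). It allows general regularizers, but it needs fair random signs on the inputs, a bounded spectrum and an i.i.d. teacher. It also needs every power of the Gram matrix to be within $N^{-1/2+\epsilon}$, entry by entry, of a multiple of the identity. Random signs have been removed for particular matrices such as the Walsh–Hadamard transform [14].

Here I hold the inputs fixed and average only over cell types and, if desired, output noise. Theorem 1 gives the resulting mean-field theory, under conditions that can be evaluated on the data. In general its predictions differ from synapse to synapse and are not determined by the spectrum. The proof uses the divergence-free iteration of [15, 16]. The new step is to show that its iterates are Gaussian for any bounded deterministic matrix without an extensive set of large entries.

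I first state the general theorem, then treat equally likely cell types, and finally compute the effect of a common mode on capacity and connectivity. Proofs are in Methods.

## Results

### Mean-field theory for a single data set

Let the $N\times M$ matrix $X$ hold the activities of $N$ neurons at $M$ times, and let $y\in\mathbb R^M$ be the output. Learning a bias is the same as centering $y$ and the rows of $X$, so I take them centered. The weights $w$ attain

$$E=\min_{s_iw_i\ge0}\ \tfrac12|X^Tw-y|^2+\tfrac\gamma2|w|^2,\qquad\gamma>0.\tag{1}$$

This is the loss of [1], rescaled so that weights are of order one.

The matrix $X$ is deterministic, and $K=XX^T$. The types $s_i=\pm1$ are independent, with $P(s_i=1)=p_i$. The output is Gaussian with mean $\bar y$ and covariance $\Sigma$, independent of the types. The case $\Sigma=0$ is allowed, and $\bar y$ and $p$ may be any functions of $X$. Brackets denote expectations.

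I identify vectors with diagonal matrices where convenient. For $a\in(0,\infty)^N$ put

$$\Lambda=\gamma+a,\quad G=(K+\Lambda)^{-1},\quad g_i=G_{ii},\quad G^\circ=G-g,\quad\pi_i=1-a_ig_i,$$

$$F_i(h,s)=\frac{h\,(\mathbf 1\{sh>0\}-\pi_i)}{g_i\pi_i}.$$

For every $a$, the optimality conditions of (1) can be written exactly as

$$h=GXy+G^\circ F(h,s),\qquad w_i=h_i\mathbf 1\{s_ih_i>0\}/\pi_i.\tag{2}$$

The theory replaces $h_i$ by a Gaussian $H_i\sim\mathcal N(m_i,q_i)$ independent of $s_i$. Let $\bar F_i$ and $V_i$ be the mean and variance of $F_i(H_i,s_i)$. The equations for $(a,m,q)$ are

$$\pi_i=P(s_iH_i>0),\qquad m=GX\bar y+G^\circ\bar F,\qquad q_i=C_{ii},\tag{3}$$

where

$$C=GX\Sigma X^TG+G^\circ VG^\circ.$$

If $m_i=q_i=0$, the first equation only requires $\pi_i$ to lie between $p_i$ and $1-p_i$.

The accuracy of (3) is governed by

$$\delta=\max_{\mathcal P}\frac1N\sum_{\{i,j\}\in\mathcal P}\big(|G_{ij}|+|C_{ij}|\big),$$

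where $\mathcal P$ ranges over collections of disjoint pairs of distinct neurons. Up to sign and normalization, $G_{ij}$ is a partial correlation for the covariance $K+\Lambda$. Write

$$E_\Lambda=\tfrac12\big(|y|^2-y^TX^TGXy\big)$$

for the loss of unconstrained ridge regression with penalty $\frac12w^T\Lambda w$.

**Theorem 1.** *If all $p_i\in(0,1)$, Eq. (3) has a solution. Fix $\gamma$ and $L$, and take any sequence of problems and solutions with $N\to\infty$, $\delta\to0$ and*

$$\tfrac1L\le p_i\le1-\tfrac1L,\qquad K_{ii},\ \ \|\Sigma\|,\ \ \tfrac1N\langle|y|^2\rangle,\ \ \tfrac1N\sum_i(m_i^4+q_i^2)\ \le L.\tag{4}$$

*Then the following hold.*

*(a) The mean loss is $\langle E\rangle=\langle E_\Lambda\rangle-\frac12\bar F\cdot GX\bar y+o(N)$.*

*(b) The squared 2-Wasserstein distances between the laws of $(w_i,s_i)$ and $(H_i\mathbf 1\{s_iH_i>0\}/\pi_i,\ s_i)$ sum to $o(N)$.*

*(c) For each $c>0$ and either sign,*

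$$\sum_{i:\,m_i^2+q_i\ge c}\big|P(w_i\ne0\mid s_i=\pm1)-P(\pm H_i>0)\big|=o(N).$$

Each weight is thus a rectified Gaussian with its own mean and variance. The hypothesis on $\delta$ allows large ordinary correlations. For instance, it holds for rotationally invariant activity superposed on any low-dimensional signal.

**Proposition 2.** *Let $X=OX_0+X_1$, where $O$ is Haar orthogonal, $X_0$ and $\Sigma$ are deterministic with norms at most $L$, and $X_1$ has rank at most $r_N=o(N)$. With probability tending to one, $\delta=o(1)$ uniformly over $X_1$, $\bar y$, $p$ and all solutions that satisfy (4).*

Some hypothesis on pairs is necessary. Take two identical neurons with $K_{ij}=k\gg\gamma$ and $p_i=1/2$, and let $y$ equal their activity. Both are inhibitory with probability $1/4$, so $\langle E\rangle\ge|y|^2/8$. Eq. (3) instead gives $\Lambda\approx\sqrt{2k\gamma}$ and a loss of order $|y|^2\sqrt{\gamma/k}$. Orthogonal copies of this pair give a counterexample for large $N$.

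### Sample covariance and implicit regularization

If $p_i=1/2$, then $\pi_i=1/2$ and $\bar F=0$. The first equation of (3) becomes

$$(\Lambda_i-\gamma)\,\big[(K+\Lambda)^{-1}\big]_{ii}=\tfrac12,\tag{5}$$

which does not involve the output. In this case there is an explicit error bound, with no limit and no moment assumption.

**Theorem 3.** *Let $p_i=1/2$, let $X$ be arbitrary, and put $\kappa=1+\max_iK_{ii}/\gamma$. For any $a\in[\gamma,\kappa\gamma]^N$, let $\rho$ be the largest absolute entry of $R=2a^{1/2}Ga^{1/2}-I$. For every fixed $y\ne0$,*

$$\left|\log\frac{\langle E\rangle}{E_\Lambda}\right|\le4\kappa^{5/2}\rho.$$

*Every solution of (5) has $a\in[\gamma,\kappa\gamma]^N$ and $\rho=\max_{i\ne j}|G_{ij}|/\sqrt{g_ig_j}$.*

Suppose that $X$ has a bounded spectrum and Haar left singular vectors, independent of everything else. By symmetry, the ensemble mean of the loss is the same for every assignment of types. Choose the scalar $\Lambda$ that solves (5) averaged over $i$; Jensen's inequality gives $a\in[\gamma,\kappa\gamma]$. Then $R$ is a random rotation of a traceless contraction, so $\rho=O(\sqrt{\log N/N})$ with high probability [20]. The mean loss is therefore asymptotic to

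$$E_\Lambda=\frac\Lambda2\sum_{\mu=1}^M\frac{c_\mu^2}{\lambda_\mu+\Lambda},$$

where $\lambda_\mu$ are the eigenvalues of $X^TX$ and $c_\mu$ are the components of $y$ along its eigenvectors. This proves the principal components formula of [1] for equal excitatory and inhibitory variances.

### Critical capacity and synaptic distribution

Let $p_i=f_E\in(1/2,1)$ and $f_I=1-f_E$. For a standard normal $z$ with distribution function $\Phi$, put

$$\Omega(B)=f_E\langle(z-B)_+\rangle-f_I\langle(B-z)_+\rangle.$$

This function is decreasing and has a unique zero $B_*>0$.

**Corollary 4.** *Let $y$ be centered white noise of variance $\sigma_y^2>0$, and let $M/N\to\alpha\in(0,\infty)$. Assume that:*

1. *$K$ is invariant under a transitive group of permutations of the neurons, and $K_{ii}\le L$.*
2. *$K$ has rank $\min(N,M-1)$, and its nonzero eigenvalues are at least $1/L$.*
3. *For each scalar $\Lambda>0$, the off-diagonal entries of $(K+\Lambda)^{-1}$ tend uniformly to zero.*
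4. *The eigenvalue $\lambda_1$ of $K$ on the constant vector tends to infinity.*

*Then, for every $\gamma>0$, the connection probabilities of excitatory and inhibitory cells tend to $\Phi(-B_*)$ and $\Phi(B_*)$. As $N\to\infty$ and then $\gamma\to0$,*

$$\frac{\langle E\rangle}N\to\frac{\sigma_y^2}2(\alpha-\alpha_c)_+,\qquad\alpha_c=f_E\Phi(-B_*)+f_I\Phi(B_*).$$

Here capacity means the largest load with vanishing mean loss per synapse. Condition 4 asks only that the mean pairwise correlation be positive and much larger than $1/N$. For an example, add a fixed positive constant to every entry of the projection onto a symmetric set of Fourier modes. The set may be a typical random one, or the quadratic residues modulo a prime $N\equiv1\pmod4$.

At $f_E=0.8$ one finds $B_*\approx0.549$. About 29% of excitatory and 71% of inhibitory synapses are nonzero, and $\alpha_c\approx0.375$. The equation $\Omega(B)=0$ also follows from the saddle point equations of [1] when the bias is held at zero. Here it applies even though the bias is learned, because a constant bias cannot cancel a fluctuating common mode.

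## Discussion

Under the conditions of Theorem 1, a mean-field description of Dale's law needs no ensemble of inputs. The randomness of cell types is enough. The implicit regularization found in [1] survives, with one penalty for each synapse. The independence from the excitatory fraction does not: a common mode makes excitation sparse and inhibition dense. A similar asymmetry appears in binary models of cortical storage [4].

Theorem 1 gives no rate of convergence, and it takes $N\to\infty$ at fixed $\gamma$. Its fourth-moment condition, which excludes a few dominant synapses, must be checked on the solution. Populations in which most cells have a strongly coupled partner are not covered. They would presumably require a version of (3) for clusters of cells.

## Methods

Except in the last subsection, I rescale so that $\gamma=1$. Put $Q=K+I$, $b=Xy$ and $u=b-Qw$.

### Exact identities

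The optimum is characterized by

$$s_iw_i\ge0,\qquad s_iu_i\le0,\qquad w_iu_i=0.\tag{6}$$

In particular, $2E=|y|^2-b\cdot w$. Pairs $(w,u)$ that satisfy (6) are parametrized by $h=\pi w+gu$, through

$$w=h+gF(h,s),\qquad u=aw-F(h,s).\tag{7}$$

The relation $u=b-Qw$ then reads $w=G(b+F)$, which is (2).

The Schur complement $\zeta_i=1/g_i-a_i$ lies in $[1,Q_{ii}]$, and

$$g_i=\pi_i/\zeta_i,\qquad a_i=\zeta_i(1-\pi_i)/\pi_i.\tag{8}$$

Under (4), therefore, $a_i$, $g_i$ and $\pi_i$ are bounded above and away from zero, and the $F_i$ are uniformly Lipschitz in $h$. The matrices $G$, $G^\circ$ and $GX$ are contractions. If $q_i>0$, the first equation of (3) gives

$$\langle\partial_hF_i(H_i,s_i)\rangle=0,\qquad\langle(\partial_hF_i(H_i,s_i))^2\rangle=\frac{a_i}{g_i\pi_i}.\tag{9}$$

The next fact is a form of the unique-sink property of linear complementarity problems [18].

**Lemma 5.** *Fix $y$, and let $w'$ be the optimum after flipping $s_i$. Then $w_iw_i'=0$ and $|u_i|\le Q_{ii}|w_i'|$. If all $p_j=1/2$, then $w$ has the law of the unconstrained optimum on a uniformly random subset of the synapses.*

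*Proof.* Let each other weight be sign-constrained, free, or fixed at zero. Let $e(t)$ be the least loss with $w_i=t$. This function is strictly convex, with minimizer $t_*$. The two sign constraints on $w_i$ select $t_*$ and $0$, in some order. A fair sign can therefore be replaced by a fair choice between a free and a deleted synapse, one coordinate at a time.

The function $e(t)-Q_{ii}t^2/2$ is an infimum of affine functions, so it is concave and $e'$ is $Q_{ii}$-Lipschitz. If $u_i\ne0$, then $w_i=0$, $w_i'=t_*$ and $|u_i|=|e'(0)|\le Q_{ii}|t_*|$. ∎

### Existence of a solution

Fix $\epsilon\in(0,1)$. Given $\zeta_i\in[1,Q_{ii}]$, $\theta_i\in\mathbb R$ and $\nu_i\ge\epsilon$, take $\Theta_i\sim\mathcal N(\theta_i,\nu_i)$ and set

$$\pi_i=P(s_i\Theta_i>0),\quad a_i=\zeta_i\frac{1-\pi_i}{\pi_i},\quad F_i=\Theta_i\frac{\mathbf 1\{s_i\Theta_i>0\}-\pi_i}{\pi_i}.$$

Compute $G$, $m$ and $C$ as in (3), and return the new values $(1/g_i-a_i,\ m_i/g_i,\ \epsilon+C_{ii}/g_i^2)$. This is a continuous self-map of a closed convex set. Its fixed points solve (3) with $H=g\Theta$, except that $q_i=C_{ii}+\epsilon g_i^2$.

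To bound a fixed point, let $\hat F$ have independent coordinates distributed as the $F_i$, independent of $y$. Put

$$\hat h=Gb+G^\circ\hat F,\qquad\hat w=\hat h+g\hat F,\qquad\hat u=a\hat w-\hat F=b-Q\hat w.$$

By (9), $H_i$ and $F_i$ are uncorrelated. Hence $(\hat h_i,\hat F_i)$ has the same first and second moments as $(H_i,F_i)$, up to $O(\epsilon)$. Complementarity in (6) now gives $\langle\hat w\cdot\hat u\rangle=O(\epsilon)$, that is,

$$\langle\hat w^TQ\hat w\rangle=\langle b\cdot\hat w\rangle+O(\epsilon).$$

This bounds $\hat w$, $\hat u$ and $\hat h=\pi\hat w+g\hat u$ in mean square, and so it bounds $m$ and $q$.

The bounds are uniform in $\epsilon$ and along the homotopy $X\mapsto tX$, $t\in[0,1]$. At $t=0$ the map is constant. The Leray–Schauder principle gives a fixed point at $t=1$, and a limit point as $\epsilon\to0$ solves (3).

### Gaussian fields

All objects are now sequences indexed by $N$. For a random vector write $\|x\|_N^2=\langle|x|^2\rangle/N$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$, and $\odot$ is the entrywise product.

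A matrix is *bounded* if its operator norm is at most a constant. It is *diffuse* if, in addition, $\langle\sum_{ij}A_{ij}^4\rangle=o(N)$. A set of pairs $(i,j)$ is *sparse* if each index occurs in boundedly many of them.

Off the diagonal, a sparse set is a union of boundedly many matchings. Since $\delta\to0$, the entries $|G_{ij}|$ and $|C_{ij}|$ with $i\ne j$ sum to $o(N)$ over it. The entries of $G^\circ$ above any fixed threshold form a sparse set, so $G^\circ$ is diffuse.

Let $\omega=(\xi,\omega')$ be a standard Gaussian vector. Write $s_i=\operatorname{sign}(\xi_i+\Phi^{-1}(p_i))$, and let $\omega'$ contain the output noise and $N$ spare coordinates. Define recursively:

- $T\omega'$ is a *smooth field* if $T$ is deterministic and bounded.
- For a smooth field $x$, the vector $\varphi=(\varphi_i(x_i,\xi_i))_i$ is a *smooth source* if the $\varphi_i$ are $C^2$, have uniformly bounded first and second derivatives, and satisfy $\langle\varphi_i\rangle=\langle\partial_x\varphi_i\rangle=0$.
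- $T\omega'+A\varphi$ is then a smooth field if $A$ is deterministic and diffuse.

The depth of the recursion does not depend on $N$. A *field* is a random vector $x$ such that, for each $\epsilon>0$, some smooth field $x'$ has $\limsup\|x-x'\|_N\le\epsilon$. Smooth fields are centered and have bounded Jacobians. Thus, for any field, $o(N)$ sites contribute $o(N)$ to $\langle|x|^2\rangle$.

**Lemma 6.** *Given finitely many fields, there is a set of $N-o(N)$ sites with the following property. Uniformly over $i,j$ in this set, the joint law of $\xi_i,\xi_j$ and the field coordinates at $i,j$ is within $o(1)$, in 2-Wasserstein distance, of a centered Gaussian law. In that law the field coordinates are independent of $\xi_i,\xi_j$.*

*Proof.* It suffices to treat smooth fields and then let $\epsilon\to0$ slowly. Write $x^t=T_t\omega'+A_t\varphi^{t-1}$ and $D^t=\operatorname{diag}(\partial_x\varphi^t)$. For $r<t$ put

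$$W^{t,r}=A_tD^{t-1}A_{t-1}\cdots D^{r+1}A_{r+1}.$$

I show by induction on $t-r$ that $W^{t,r}$ is diffuse. This holds by definition when $t-r=1$. The matrix $Y^k$ with rows $\nabla D^k_l$ is bounded, and

$$\nabla W^{t,r}_{ij}=\sum_{r<k<t}\sum_lW^{t,k}_{il}W^{k,r}_{lj}\,\nabla D^k_l.\tag{10}$$

*Fluctuations.* Apply the Gaussian Poincaré inequality in $L^4$ to (10). For a constant $c$,

$$\sum_{ij}\big\langle(W^{t,r}_{ij}-\langle W^{t,r}_{ij}\rangle)^4\big\rangle\le c\sum_k\big\langle\|(W^{t,k}\odot W^{t,k})(W^{k,r}\odot W^{k,r})\|_F^2\big\rangle.$$

The first factor is bounded, because its row and column sums are. The second has mean squared Frobenius norm $o(N)$ by induction. The sum is therefore $o(N)$.

*Mean.* We have $\langle W^{t,r}\rangle=A_t\langle D^{t-1}W^{t-1,r}\rangle$, and $D^{t-1}$ is centered. Use the identity

$$\operatorname{Cov}(U,U')=\int_0^1\langle\nabla U(\omega_\tau)\cdot\nabla U'(\omega)\rangle\,d\tau,$$

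where $\omega_\tau$ is a copy of $\omega$ with correlation $\tau$. By (10), $\langle D^{t-1}W^{t-1,r}\rangle$ is an average of the matrices

$$\sum_{r<k<t-1}(\Xi^k\odot W^{t-1,k})\,W^{k,r},\qquad\Xi^k=Y^{t-1}(\omega_\tau)\,Y^k(\omega)^T.$$

Since $\Xi^k$ is bounded, $\sum_{ij}(\Xi^k_{ij})^4=O(N)$. Cauchy–Schwarz and induction give $\langle\|\Xi^k\odot W^{t-1,k}\|_F^2\rangle=o(N)$. Hence $\|\langle W^{t,r}\rangle\|_F^2=o(N)$, which completes the induction.

*Gaussianity.* Put $\beta_i=\max_{r,l}|W^{t,r}_{il}|$. Outside $o(N)$ sites, $\langle\beta_i^4\rangle=o(1)$. Let $J^r_l$ be the matrix with the two rows $\nabla x^r_l$ and $\nabla\xi_l$. The chain rule gives

$$\nabla^2x^t_i=\sum_{r<t}\sum_lW^{t,r}_{il}\,(J^r_l)^T(\nabla^2\varphi^r_l)J^r_l,\qquad\frac{\partial x^t_i}{\partial\xi_j}=\sum_{r<t}W^{t,r}_{ij}\,\partial_\xi\varphi^r_j.$$

Because $\sum_l|J^r_lv|^2\le c|v|^2$, the Hessian has norm $O(\beta_i)$. The second formula gives $\langle x_i^t\xi_j\rangle=o(1)$.

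Chatterjee's inequality [17, Theorem 2.2] concerns a $C^2$ function $U$ of a standard Gaussian vector. It bounds the total variation distance from $U$ to the Gaussian with the same mean and variance by

$$2\sqrt5\,\langle|\nabla U|^4\rangle^{1/4}\langle\|\nabla^2U\|^4\rangle^{1/4}/\operatorname{Var}U.$$

Apply it to each linear combination of the variables in the lemma, along any subsequence on which their covariance converges. Combinations of vanishing variance tend to zero. The limit is therefore jointly Gaussian, and bounded fourth moments give Wasserstein convergence. ∎

I also need a deterministic splitting.

**Lemma 7.** *For each $\eta>0$ there is $d(\eta)$ such that every symmetric $N\times N$ contraction $T$ equals $S+A$, where $S$ is a contraction with at most $d(\eta)$ nonzero entries per row and column, and $\sum A_{ij}^4\le\eta N$.*

*Proof.* Start from $S=0$, and suppose $A=T-S$ has $\sum A_{ij}^4>\eta N$. Since $\|A\|\le2$, each row has at most $32/\eta$ entries with $A_{ij}^2>\eta/8$. The squares of all such entries sum to more than $\eta N/8$. Adding them to $S$ lowers $\|T-S\|_F^2$ by that amount.

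Next clip the eigenvalues of $S$ to $[-1,1]$. This is the Frobenius projection onto the convex set of contractions, so it does not increase the distance to $T$. Replace the clipping function by a polynomial that approximates it on $[-\|S\|,\|S\|]$ and takes values in $[-1,1]$ there. A degree depending only on $\eta$ loses at most $\eta N/16$, and it keeps $S$ sparse. The process stops within $16/\eta$ rounds. ∎

### Closing the equations

Call a field $x$ *calibrated* if $\|\langle xx^T\rangle-C\|_{\rm tr}=o(N)$, and put $\tilde F(x)=F(m+x,s)-\bar F$.

For such a field, $\sum_i|\langle x_i^2\rangle-q_i|=o(N)$. The Gaussian in Lemma 6 can therefore be given variance exactly $q_i$, after discarding $o(N)$ more sites. In any sum of second moments over a sparse set of pairs, replacing coordinates by these Gaussians costs $o(N)$. Indeed, $F_i$ is Lipschitz in $h$ with $|F_i|\le c|h|$, the coupled types agree with probability $1-o(1)$, and (4) makes the discarded sites negligible.

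**Lemma 8.** *Let $x$ be calibrated and $\tilde F=\tilde F(x)$.*

*(i) $\tilde F$ can be approximated arbitrarily well in $\limsup\|\cdot\|_N$ by smooth sources.*

*(ii) $\langle\tilde F\cdot x'\rangle=o(N)$ for every field $x'$.*

*(iii) $\|\langle\tilde F\tilde F^T\rangle-V\|_{\rm tr}=o(N)$.*

*Proof.* (i) Fix $\epsilon>0$. Put $\varphi_i=0$ where $m_i^2+q_i>\epsilon^{-2}$. By (4), this costs $O(\epsilon)$ in norm. At the other sites use

$$F_i=\frac{(1-2\pi_i)h+s|h|}{2g_i\pi_i}.$$

Replace $s$ by a smooth step function of $\xi_i$, and $|h|$ by a bounded, smooth, 1-Lipschitz function. This gives a function $\varphi_i^0$ with bounded derivatives that is within $\epsilon^2$ of $F_i(m_i+\cdot\,,s_i)-\bar F_i$ in Gaussian $L^2$.

If $q_i\ge\epsilon^2$, integration by parts and (9) bound the Gaussian mean of $\partial_x\varphi_i^0$ by $\epsilon^2/\sqrt{q_i}\le\epsilon$. If $q_i<\epsilon^2$, first freeze the argument $x_i$ at zero. This costs $O(\epsilon)$ and makes the derivative vanish.

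Evaluate $\varphi^0$ on a smooth field $\hat x$ sufficiently close to $x$, and subtract $\langle\varphi_i^0\rangle+\langle\partial_x\varphi_i^0\rangle\hat x_i$. The result is a smooth source. By Lemma 6, the subtracted vector has norm $O(\epsilon)$.

(ii) Replace $(x_i,x_i')$ by Gaussians. Each term then vanishes, by integration by parts and (9) if $q_i>0$, and by independence from $s_i$ if $q_i=0$.

(iii) Let $Z=\langle\tilde F\tilde F^T\rangle-V$. After the Gaussian replacement, its diagonal vanishes. An off-diagonal entry is a covariance of Lipschitz functions of two Gaussians, so it is at most a constant times their covariance in absolute value. Calibration and $\delta\to0$ therefore give $\sum|Z_{ij}|=o(N)$ over every sparse set.

For deterministic diffuse $A$, part (i) shows that $A\tilde F$ is a field, so $\langle\tilde F\cdot A\tilde F\rangle=o(N)$ by (ii). Also $\sum_iV_iA_{ii}=o(N)$, by Cauchy–Schwarz and (4). Hence $\operatorname{tr}(ZA)=o(N)$.

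Finally, apply Lemma 7 to $T=\operatorname{sign}Z$, with $\eta\to0$ slowly. This gives $\|Z\|_{\rm tr}=\operatorname{tr}(ZS)+\operatorname{tr}(ZA)=o(N)$. ∎

### Proof of Theorem 1

Put $z=GX(y-\bar y)$, and let $\omega''$ be the spare Gaussian coordinates. Define

$$x^0=z+G^\circ V^{1/2}\omega'',\qquad x^{t+1}=z+G^\circ\tilde F(x^t).$$

*Every $x^t$ is a calibrated field.* The vector $x^0$ has covariance $C$, and truncating $V$ shows that it is a field. If $x^t$ is calibrated, then $x^{t+1}$ is a field by Lemma 8(i). Since $Tz$ is a field for every deterministic contraction $T$, part (ii) gives $\|\langle\tilde F(x^t)z^T\rangle\|_{\rm tr}=o(N)$. Together with (iii), this shows that $x^{t+1}$ is calibrated.

*The iteration converges.* For $t\ge1$ put $e=\tilde F(x^t)-\tilde F(x^{t-1})$. Then $d^t=x^{t+1}-x^t$ equals $G^\circ e$, and $Ge=ge+d^t$. The inequality $G(1+a)G\le G$ gives

$$(ge+d^t)^T(1+a)(ge+d^t)\le e\cdot(ge+d^t).$$

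The terms that mix $e$ and $d^t$ have mean $o(N)$, by Lemma 8(i) and (ii). Since $g_i-(1+a_i)g_i^2\le g_i\pi_i$,

$$\sum_i(1+a_i)\langle(d_i^t)^2\rangle\le\sum_ig_i\pi_i\langle e_i^2\rangle+o(N).$$

If $U,U'$ are jointly Gaussian with the same law and $f$ is Lipschitz, then

$$\langle(f(U)-f(U'))^2\rangle\le\langle f'(U)^2\rangle\langle(U-U')^2\rangle.$$

This follows from the Hermite expansion and $1-r^k\le k(1-r)$ for $|r|\le1$. Using it with Lemma 6 and (9), we obtain

$$\sum_i(1+a_i)\langle(d_i^t)^2\rangle\le\sum_ia_i\langle(d_i^{t-1})^2\rangle+o(N).$$

The $a_i$ are bounded, so $\limsup_N\|d^t\|_N$ decays geometrically in $t$.

*The iterates approach the optimum.* Let $(w^t,u^t)$ be the pair (7) for $h^t=m+x^t$. By (3),

$$\hat w:=G\big(b+F(h^t,s)\big)=w^t+d^t,\qquad\hat u:=b-Q\hat w=u^t+ad^t.$$

Both $(w,u)$ and $(w^t,u^t)$ satisfy (6), so $(w-w^t)\cdot(u-u^t)\ge0$. With $\Delta=w-\hat w$, this reads

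$$\Delta^TQ\Delta\le\Delta\cdot ad^t+d^t\cdot(u-\hat u)+d^t\cdot ad^t.$$

We have $|w|\le|y|$. Lemma 5 and (4) give $\langle u_i^2\rangle\le L(1+L)^2\langle w_i^2\rangle$. Calibration bounds $\limsup_N\|\hat w\|_N$ and $\limsup_N\|\hat u\|_N$ uniformly in $t$. Therefore

$$\lim_{t\to\infty}\limsup_N\frac1N\langle\Delta^TQ\Delta\rangle=0.\tag{11}$$

Part (b) follows from (11), $Q\ge I$ and Lemma 6.

For (a), note that $|b\cdot\Delta|\le|y|(\Delta^TQ\Delta)^{1/2}$. We may thus replace $w$ by $\hat w$ in $2E=|y|^2-b\cdot w$. Lemma 8(i) gives $|\langle\tilde F(x^t)\rangle|^2=o(N)$, and with (ii) this yields

$$\langle b\cdot\hat w\rangle=\langle b^TGb\rangle+\bar F\cdot GX\bar y+o(N).$$

For (c), $P(|H_i|\le\eta)\to0$ as $\eta\to0$, uniformly over the sites in the sum. By (b), all but $o(N)$ of them satisfy

$$P(w_i\ne0\mid s_i=\pm1)\ge P(\pm H_i>0)-o(1).$$

The two left sides sum to at most one, by Lemma 5. The two Gaussian probabilities sum to one. Both inequalities are therefore asymptotic equalities. ∎

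### Rotationally invariant inputs

To prove Proposition 2, regard $\delta$ as a function of $X$ and of arbitrary diagonals $a$ and $V$. Changes of trace norm $\epsilon N$ in $G$ and $C$ change $\delta$ by $O(\epsilon)$. By (4), deleting the entries $V_i>1/\epsilon$ is such a change. Removing $X_1$ changes the contractions $G$ and $GX$ by matrices of rank $o(N)$. We may therefore take $V$ bounded and $X_1=0$.

Fix $a$ and $V$, and condition on $\det O$. A function of $O$ that is $\ell$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cNt^2/\ell^2}$ [20]. Both $G$ and $C$ are $O(1)$-Lipschitz in that norm. Their off-diagonal entries have mean zero, as one sees by negating two rows of $O$. Hence $\langle\delta\rangle=o(1)$.

The function $\delta$ is $O(N^{-1/2})$-Lipschitz, so $P(\delta>\epsilon)\le2e^{-c_\epsilon N^2}$ for large $N$. It is also $O(1)$-Lipschitz in $(a,V)$ for the maximum norm. A union bound over a net of $e^{O(N)}$ values of $(a,V)$ finishes the proof. ∎

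### Equally likely cell types

To prove Theorem 3, use Lemma 5 to replace the types by independent fair variables $\sigma_i$. The value $+1$ means a free synapse, so $u_i=0$. The value $-1$ means a deleted one, so $w_i=0$. Put $\chi=a^{-1/2}(aw-u)$ and $v=a^{1/2}Gb$. Then $\chi+\sigma\chi=2a^{1/2}w$ and $w=Gb+Ga^{1/2}\chi$. It follows that

$$(\sigma-R)\chi=2v,\qquad E=E_\Lambda-\tfrac12v\cdot\chi.\tag{12}$$

Work with vector-valued functions of $\sigma$, with norm $\|\psi\|^2=\langle|\psi|^2\rangle$ and orthonormal basis $e_i\prod_{j\in S}\sigma_j$. Let $\Pi$ project onto the basis elements with $i\in S$. Define

$$\psi_1=\sigma v,\qquad\psi_{\ell+1}=\sigma(1-\Pi)R\psi_\ell.$$

Each $\psi_\ell$ has degree exactly $\ell$ and lies in the range of $\Pi$. The finite sum $\psi=\sum_\ell\psi_\ell$ has mean zero and satisfies

$$(\sigma-R)\psi=v-r,\qquad r=\sum_\ell\Pi R\psi_\ell.$$

Pairing this with $\chi$ and using (12) gives $\langle v\cdot\chi\rangle=\langle r\cdot\chi\rangle$.

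Put $\theta=1/(1+\kappa)$. Since $0<G\le(1+a)^{-1}$, the spectrum of $R$ lies in $[-1,1-2\theta]$. Thus $(1-\Pi)R\Pi=(1-\Pi)(R+\theta)\Pi$ has norm at most $1-\theta$. In degree $\ell$, the operator $\Pi R\Pi$ is a direct sum of $\ell\times\ell$ principal submatrices of $R$, so its norm is at most $\ell\rho$. Different degrees are orthogonal, and so

$$\|r\|^2\le\rho^2|v|^2\sum_{\ell\ge1}\ell^2(1-\theta)^{2\ell-2}\le\rho^2\theta^{-3}|v|^2\le16\kappa^3\rho^2E_\Lambda.$$

The last step uses $|v|^2\le2E_\Lambda$. Lemma 5 gives $\langle u_i^2\rangle\le\kappa^2\langle w_i^2\rangle$, and hence

$$\|\chi\|^2\le(\kappa+\kappa^2)\langle|w|^2\rangle\le4\kappa^2\langle E\rangle.$$

Therefore $|\langle E\rangle-E_\Lambda|\le4\kappa^{5/2}\rho\sqrt{\langle E\rangle E_\Lambda}$. The stated bound follows from $2|\log t|\le|t-1/t|$. The last claim of the theorem follows from (8) with $\pi_i=1/2$. ∎

### Homogeneous populations

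To prove Corollary 4, restore $\gamma$ and seek a solution of (3) that is independent of $i$, with $m=-B\sqrt q$. Then $\pi=f_E\Phi(-B)+f_I\Phi(B)$. The product $ag$ increases from 0 to 1 with $a$, so $ag=1-\pi$ determines $a$ continuously in $B$. As in (8), $\zeta=\pi/g\in[\gamma,\gamma+L]$.

Since $\Omega(-B)=\Omega(B)+B$, the means of the pair (7) are $\bar w=\sqrt q\,\Omega(B)/\pi$ and $\bar u=-\sqrt q\,\Omega(-B)/g$. The equation for $m$ is equivalent to $\bar u=-(\lambda_1+\gamma)\bar w$, that is,

$$\zeta\,\Omega(-B)=(\lambda_1+\gamma)\,\Omega(B).$$

By the intermediate value theorem it has a root in $(-B_*,B_*)$. That root tends to $B_*$ as $\lambda_1\to\infty$.

Gaussian integration by parts gives

$$V=q\,\frac{\pi(1-\pi)-\Omega(B)\Omega(-B)}{(g\pi)^2}\le\frac{qa}{g\pi}.$$

Also $((G^\circ)^2)_{ii}\le g/\Lambda-g^2\le g\pi/\Lambda$. The variance equation thus reads $q=\sigma_y^2(GKG)_{ii}+cq$ with $0\le c\le a/\Lambda$, and its solution is bounded. Conditions 1 and 2 keep a positive fraction of the eigenvalues in a compact subset of $(0,\infty)$, so $q$ is also bounded away from zero.

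The matrix $C$ is a combination of $I$, $G$ and $G^2$ with bounded coefficients. Condition 3 holds uniformly on compact sets of $\Lambda$ by equicontinuity, and it passes to $G^2=-dG/d\Lambda$ by difference quotients. Hence $\delta\to0$. Theorem 1(c) and transitivity give the connection probabilities.

By Theorem 1(a),

$$\frac{\langle E\rangle}N=\frac{\sigma_y^2}2(\alpha-\tau)+o(1),\qquad\tau=\frac1N\operatorname{tr}(KG)=\pi-\gamma g.$$

Here $\tau\le\min(\alpha,\pi)+o(1)$ and $\pi\to\alpha_c$. If $\Lambda\ge\sqrt\gamma$, then $\tau\ge\pi-\sqrt\gamma$. Otherwise condition 2 gives $\tau\ge\min(\alpha,1)/(1+L\sqrt\gamma)-o(1)$. In both cases $\tau=\min(\alpha,\alpha_c)+O(\sqrt\gamma)+o(1)$. ∎
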